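# Hidden switching cost and condensation in the discounted mean field game behind the generalized logit dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized logit dynamic has been proposed as the formal large-discount limit of a mean field game in which players pay a Tsallis divergence, with index $q$ and weight $\eta$, to steer their jumps. For $q>1$, the deformed exponential in this model is infinite on a half-line, and the utility has been assumed small enough to avoid it. This paper analyzes the game without that assumption, for $q>1$ and weakly continuous utilities. The divergence conceals a fixed cost $c=\eta/(q-1)$ per jump. Equilibria always exist once instantaneous jumps are admitted, whereas none exists in the original controls if the utility gap between two fixed actions stays above an explicit level. When the best response is unique, a stationary equilibrium with discount rate $\delta$ has a positive density if the oscillation of the utility is below $c(1+1/\delta)$, and an atom at the best response if it is at least $c(1+2/\delta)$. Both constants are optimal. In concave potential games, equilibria converge along subsequences, as $\delta\to\infty$, to solutions of a threshold logit dynamic that begin with a proximal step in total variation. A coordination game shows that concavity cannot be omitted. The results are applied to recreational fishing.

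## 1. Introduction

### 1.1 Background

The logit dynamic describes players who revise their actions through a softmax function [2]. On a continuous action space, it belongs to the broad class of pairwise comparison dynamics (PCDs) [3]. Its main attraction is smoothing, since a pure Nash equilibrium is replaced by a probability density. Generalizations based on the Tsallis divergence have the same purpose [4]. In one of them, with $q>1$, the stationary density stays diffuse even when the noise vanishes [5].

A mean field game (MFG) describes forward-looking players [6], and a large discount rate should make them myopic. This limit has been studied for controlled drifts and accelerations [7,8]. Yoshioka [1] introduced a jump MFG with a Tsallis cost. He argued formally that its value function tends to the utility, so that its forward equation tends to a generalized logit dynamic (GLD). A related stationary model with $q=1$ was later solved for large discount rates [9].

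The MFG in [1] has an unusual feature. A player chooses a probability density $\varphi$ but jumps with the escort intensity $\varphi^q$. For $q>1$, the formula for the optimal control becomes infinite when two values differ by $\eta/(q-1)$. Assumption 2 of [1] excludes this by bounding the utility, which also excludes small noise. Weakening the assumption is listed there as an open issue. The control problem itself is meaningful for every utility, so one can ask what the players do when the deformed exponential is infinite.

The answer involves fixed switching costs. Such costs have been built into MFGs explicitly, through impulse control [10], menu costs [11], penalties on the number of jumps [12], and optimal switching [13]. Here the fixed cost arises from a smooth, strictly convex penalty, and it comes with an obligation to keep exploring. To our knowledge, the resulting game has not been analyzed.

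### 1.2 Contribution and objective

This paper has two objectives, both for $q>1$:

- ✓ To solve the MFG of [1] without a smallness condition, and to locate the transition at which its equilibria become singular.
- ✓ To identify what replaces the GLD in the large-discount limit.

For the first objective, the Hamilton–Jacobi–Bellman (HJB) equation is replaced by a quasi-variational inequality (QVI), whose solution is the value function of the original problem (**Proposition 1**). Relaxed equilibria exist for every weakly continuous utility (**Proposition 2**). They solve the system of [1] when the utility has small oscillation, while a large uniform utility gap rules out equilibria in the original controls (**Proposition 3**). Above a threshold, a stationary population with a unique best response *condenses*: a positive fraction plays that action exactly (**Propositions 4 and 5**).

For the second objective, we prove subsequential convergence in concave potential games (**Proposition 6**). The value function tends to $\max\{U,\max U-c\}$ rather than to the utility $U$. In a coordination game, by contrast, equilibria follow prescribed switching schedules at all large discount rates (**Proposition 7**).

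Several ideas come from elsewhere. The substitution $k=\varphi^q$ is the escort duality between $q$ and $1/q$ [14], and singular optimizers are known in static entropy problems without superlinear growth [15]. Relaxation by occupation measures follows [16]. The proof of Proposition 6 adapts the weighted energy-dissipation method for rate-independent systems [17] and its value-function version [18]. Self-fulfilling adjustment under menu costs appears in [19].

**Section 2** treats a single player and **Section 3** treats the MFG. **Section 4** gives the application, and **Section 5** concludes. Proofs are in the **Appendix**.

## 2. Control problem of a player

### 2.1 Preliminaries

The action space is $\Omega=[0,1]$, and $|A|$ is the Lebesgue measure of a set $A$. For $f\in C(\Omega)$, we write $\|f\|$ for the maximum norm, $\operatorname{osc}f=\max f-\min f$, and $\langle f,\mu\rangle=\int f\,\mathrm d\mu$. For measures, $\|\cdot\|$ is the total variation norm. If $\mu$ and $\nu$ have equal mass, set $d(\mu,\nu)=\frac12\|\mu-\nu\|$, so that

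$$|\langle f,\mu-\nu\rangle|\le d(\mu,\nu)\operatorname{osc}f. \tag{1}$$

There are $I$ types of players, with masses $m_i>0$ summing to 1. The set $\mathcal P$ consists of the tuples $\mu=(\mu_i)$ of non-negative measures on $\Omega$ with masses $m_i$. Spaces of measures carry the weak topology, so $\mathcal P$ is compact. Throughout, $q>1$, $\eta,\delta,T>0$, and

$$c=\frac{\eta}{q-1},\qquad r=\frac1{q-1}. \tag{2}$$

### 2.2 Utility and control cost

The following assumption is always in force.

***Assumption 1*** *Each utility $U_i:\Omega\times\mathcal P\to\mathbb R$ is continuous.*

This covers the class of utilities used for computation in [1, Eq. (40)]. Let $L$ be a bound for all $|U_i|$. A *datum* is a Borel map $u$ from $[0,T]$ into a compact subset of $C(\Omega)$ with $\|u(t)\|\le L$. The main example is $u(t)=U_i(\cdot,\mu_t)$.

An *ordinary control* is a marked point process of jump times and destinations, with finitely many jumps on average and compensator $\varphi_s(z)^q\,\mathrm dz\,\mathrm ds$. Here $\varphi\ge0$ is predictable and $\int_\Omega\varphi_s\,\mathrm dz=1$. The action $X_s$ is the latest destination, or the starting point before the first jump. As in [1], a player starting from $x$ at time $t$ maximizes

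$$\mathbb E\int_t^Te^{-\delta(s-t)}\Big\{\delta u(s,X_s)-c\int_\Omega\big(\varphi_s^q-1-q(\varphi_s-1)\big)\mathrm dz\Big\}\mathrm ds. \tag{3}$$

The intensity $k=\varphi^q$ ranges over $\mathcal K=\{k\in L^1(\Omega):k\ge0,\ \int k^{1/q}\,\mathrm dz=1\}$, and $\int k\,\mathrm dz\ge1$ by Jensen's inequality. The cost in (3) equals

$$c\int_\Omega k(z)\,\mathrm dz-c. \tag{4}$$

Up to a constant, the player therefore pays $c$ per jump. A narrow spike in $k$ contributes almost nothing to $\int k^{1/q}\,\mathrm dz$, so an almost immediate jump to an almost exact target also costs only about $c$.

For $f\in C(\Omega)$, define

$$g[f](x,z)=c+f(x)-f(z),\qquad a[f](x)=c+f(x)-\max f, \tag{5}$$

$$H[f](x)=c-\inf_{k\in\mathcal K}\int_\Omega k(z)\,g[f](x,z)\,\mathrm dz. \tag{6}$$

Arguments are omitted when they are clear. Where $a\ge0$, set

$$N[f](x)=\Big(\int_\Omega g^{-r}\,\mathrm dz\Big)^{-1/r},\qquad k^*(x,z)=\Big(\frac{N(x)}{g(x,z)}\Big)^{1+r}, \tag{7}$$

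with $N=0$ if the integral diverges.

***Lemma 1***

*(a) If $a<0$, then $H=+\infty$. If $a\ge0$, then $H=c-N$ and $a\le N\le a+\operatorname{osc}f$. In particular, $|H|\le c$ if $\operatorname{osc}f\le c$.*

*(b) Let $a\ge0$. If $N>0$, the only possible minimizer in (6) is $k^*(x,\cdot)$, and it is a minimizer if $a>0$. If $N=0$, every minimizer vanishes outside $\arg\max f$.*

*(c) $H$ is lower semicontinuous in $(f,x)$, and continuous where $a>0$.*

For $y<c$, the deformed exponential is $\exp_q(y/\eta)=(1-y/c)^{-r}$. Thus, where $a>0$, the functions $(k^*)^{1/q}$ and $H$ are the optimal control and the Hamiltonian in [1, Eqs. (31)–(32)].

### 2.3 Formulation and well-posedness

The QVI is

$$\min\{G,\ a[\Phi(t)](x)\}=0,\qquad G(t,x)=-\partial_t\Phi+\delta(\Phi-u)-H[\Phi(t)](x). \tag{8}$$

The HJB equation of [1] is $G=0$.

***Definition 1*** *Let $\Phi:[0,T]\to C(\Omega)$ be Lipschitz with $\operatorname{osc}\Phi(t)\le c$. It is a super-solution of (8) if, for each $x$, $G\ge0$ for a.e. $t$. It is a sub-solution if, for each $x$, $G\le0$ for a.e. $t$ at which $a>0$. It is a solution if it is both.*

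The truncation of $f\in C(\Omega)$ is

$$\widehat f=\max\{f,\ \max f-c\}. \tag{9}$$

***Proposition 1***

*For every datum $u$, the QVI (8) has a unique solution with $\Phi(T)=0$. This solution is the supremum of (3) over ordinary controls. Moreover,*

$$\|\Phi(t)-\widehat{u(t)}\|\le\frac c\delta+Le^{-\delta(T-t)}+\int_t^T\delta e^{-\delta(s-t)}\|u(s)-u(t)\|\,\mathrm ds. \tag{10}$$

Since $\operatorname{osc}\Phi\le c$, the value function cannot converge to a utility whose oscillation exceeds $c$.

## 3. Mean field description

### 3.1 Mean field game

Fix an initial state $\mu_{0-}\in\mathcal P$. Consider one type, of mass $m$, and omit its index. A *flow* is a finite non-negative measure $J(\mathrm dt,\mathrm dx,\mathrm dz)$ on $[0,T]\times\Omega^2$ that records the times, origins, and destinations of jumps. It must satisfy two conditions. First, for all $t$,

$$\mu_t=\mu_{0-}+\underbrace{J([0,t]\times\Omega\times\cdot)}_{\text{Arrivals}}-\underbrace{J([0,t]\times\cdot\times\Omega)}_{\text{Departures}}\ \ge0. \tag{11}$$

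Second, for some measurable family $k_{t,x}\in\mathcal K$ and some measure $R\ge0$,

$$J=\underbrace{k_{t,x}(z)\,\mathrm dz\,\mu_t(\mathrm dx)\,\mathrm dt}_{\text{Exploration}}+\underbrace{R}_{\text{Additional jumps}}. \tag{12}$$

Let $j$ be the time marginal of $J$. The payoff of the flow is

$$\Pi(J;u)=\int_{[0,T]}e^{-\delta t}\big\{\delta\langle u(t),\mu_t\rangle\,\mathrm dt+cm\,\mathrm dt-c\,j(\mathrm dt)\big\}. \tag{13}$$

A flow is *regular* if $J\ll\mathrm dz\,\mu_t(\mathrm dx)\,\mathrm dt$. An ordinary control with initial law $\mu_{0-}/m$ induces a regular flow, namely $m$ times its mean jump measure. Indeed, the density $\bar k=\mathbb E[\varphi_t(z)^q\mid X_{t-}=x]$ satisfies $\int\bar k^{1/q}\,\mathrm dz\ge1$ by Jensen's inequality. The payoff (13) is then $m$ times (3).

Let $f(t)\in C(\Omega)$ satisfy $\operatorname{osc}f(t)\le c$. By Lemma 1, every flow satisfies

$$\int g[f(t)](x,z)\,\mathrm dJ\ \ge\ \int_0^T\langle N[f(t)],\mu_t\rangle\,\mathrm dt. \tag{14}$$

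We say that $J$ *follows* $f$ if equality holds. Equivalently, $k_{t,x}$ is almost everywhere a minimizer in (6), and $R$ is carried by $\{g=0\}$. Additional jumps then lead from the level $\max f-c$ to maximizers of $f$.

***Definition 2*** *Flows $(J_i)$ with states $\mu_t=(\mu_{i,t})$ form an equilibrium if each $J_i$ maximizes $\Pi(\cdot\,;u_i)$, where $u_i(t)=U_i(\cdot,\mu_t)$.*

***Proposition 2***

*For every datum, the maximum of (13) is attained. It equals $\langle\Phi(0),\mu_{0-}\rangle$, which is also the supremum over flows induced by ordinary controls. A flow is a maximizer if and only if*

$$J\text{ follows }\Phi,\qquad G=0\quad\mu_t(\mathrm dx)\,\mathrm dt\text{-a.e.} \tag{15}$$

*An equilibrium exists for every initial state.*

In particular, an equilibrium in ordinary controls induces an equilibrium with regular flows. The next result shows when the relaxation is needed.

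***Proposition 3***

*(a) Suppose that $\operatorname{osc}U_i(\cdot,\mu)\le c(1+1/\delta)$ for all $i$ and $\mu$. Then every equilibrium has $G_i=0$, $R_i=0$, and bounded intensities $k_i^*$. It is induced by ordinary controls and solves the forward-backward system [1, Eqs. (29), (32)].*

*(b) Suppose that, for some $i,x_0,x_1$, we have $U_i(x_1,\mu)-U_i(x_0,\mu)\ge D$ for all $\mu$, where*

$$(D-2c/\delta)(1-e^{-\delta T})>c. \tag{16}$$

*Then $J_i$ is not regular in any equilibrium, and there is no equilibrium in ordinary controls.*

***Remark 1*** Assumption 2 of [1] implies $\operatorname{osc}U_i<c$. Under Assumption 1, part (a) thus gives existence for the coupled system, which was left open in [1], with a weaker smallness condition. The thresholds in (a) and (b) both tend to $c$ as $\delta\to\infty$.

### 3.2 Stationary equilibria and condensation

A *stationary flow* is a pair $(\mu,J)$ such that $J=k_x(z)\,\mathrm dz\,\mu(\mathrm dx)+R$ is a finite measure on $\Omega^2$ with equal marginals, where $k_x\in\mathcal K$ and $R\ge0$. A *stationary equilibrium* consists of stationary flows $(\mu_i,J_i)$ and time-independent solutions $\Phi_i$ of (8), with $u_i=U_i(\cdot,\mu)$, that satisfy the time-independent form of (15).

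***Proposition 4***

*A stationary equilibrium exists. Every stationary equilibrium satisfies $\|J_i\|\le2m_i$ and $\|\Phi_i-\widehat{u_i}\|\le c/\delta$.*

***Proposition 5***

*Fix a stationary equilibrium and a type $i$ such that $u=U_i(\cdot,\mu)$ has a unique maximizer $x^*$. There is a number $v$, with*

$$c(1+1/\delta)\le v<c(1+2/\delta), \tag{17}$$

*for which the following statements hold.*

*(a) If $\operatorname{osc}u<v$, then $\mu_i$ has a positive continuous density.*

*(b) If $\operatorname{osc}u>v$, then $\mu_i$ vanishes on the non-empty open set $A=\{u<u(x^*)-v\}$. It is the sum of an absolutely continuous measure and an atom of mass $m^*>0$ at $x^*$.*

*(c) In case (b), let $\varepsilon=1-|A|$. Then $1-m^*/m_i\le C_q\varepsilon$, where $C_q$ depends only on $q$. If $|\{u=u(x^*)-v\}|=0$, then also $1-m^*/m_i\ge\varepsilon/C_q$.*

*Both constants in (17) are optimal, already for utilities independent of $\mu$. Case (b) occurs with $\operatorname{osc}u$ arbitrarily close to $c(1+1/\delta)$, and case (a) occurs with $\operatorname{osc}u$ arbitrarily close to $c(1+2/\delta)$.*

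The atom forms because exploration sends players everywhere, and those who land in $A$ immediately pay $c$ to move to $x^*$.

### 3.3 Large-discount limit

***Definition 3*** *Flows $(J_i)$ solve the threshold logit dynamic (TLD) if, for each $i$ and with $u_i(t)=U_i(\cdot,\mu_t)$,*

*(i) $\mu_{i,t}$ is carried by $\{u_i(t)\ge\max u_i(t)-c\}$ for every $t\in[0,T)$, and*

*(ii) $J_i$ follows $\widehat{u_i(t)}$.*

The TLD involves only current utilities. A player whose regret is below $c$ uses the generalized logit rates of the truncated utility. Additional jumps lead from actions with regret at least $c$ to best responses, and they keep every player's regret at most $c$.

***Remark 2*** If $\operatorname{osc}U_i<c$ everywhere, then $R_i=0$, and the TLD is the PCD with rate

$$\left\{\frac{\exp_q\big((u_i(z)-u_i(x))/\eta\big)}{\int_\Omega\exp_q\big((u_i(y)-u_i(x))/\eta\big)\,\mathrm dy}\right\}^q$$

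from $x$ to $z$. This is the form of the GLD that is discretized in [1, Remark 4]. Equation (6) of [1] additionally averages the rate over $x$.

***Assumption 2*** *There are weights $w_i>0$ and a concave function $P:\mathcal P\to\mathbb R$ such that, for all $\mu,\nu\in\mathcal P$,*

$$P(\nu)-P(\mu)=\int_0^1\sum_iw_i\big\langle U_i(\cdot,\mu+\theta(\nu-\mu)),\nu_i-\mu_i\big\rangle\,\mathrm d\theta.$$

Set $\bar m=\sum_iw_im_i$ and $d_w(\mu,\nu)=\sum_iw_i\,d(\mu_i,\nu_i)$.

***Proposition 6***

*Under Assumption 2, every equilibrium satisfies*

$$\sum_iw_i\|J_i\|\le c^{-1}\operatorname{osc}P+2\bar m(T+1/\delta). \tag{18}$$

*Fix $T$ and $\mu_{0-}$, and take any sequence of equilibria with $\delta\to\infty$. There are a subsequence and a solution of the TLD, with states $\mu_t$, such that*

$$\mu^\delta_t\to\mu_t\ \text{ weakly},\qquad\Phi_i^\delta(t)\to\widehat{U_i(\cdot,\mu_t)}\ \text{ uniformly on }\Omega$$

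*for all but countably many $t$. For every $t\in[0,T)$, this solution satisfies*

$$\mu_t\in\arg\max_{\nu\in\mathcal P}\{P(\nu)-c\,d_w(\nu,\mu_{t-})\}. \tag{19}$$

At $t=0$, formula (19) is an instantaneous proximal step from the initial state. It is non-trivial whenever a positive mass of players initially has regret above $c$.

To see the role of concavity, let $I=1$. Choose a continuous $\psi:\Omega\to[-1,1]$ equal to $-1$ on $[0,1/3]$ and to $1$ on $[2/3,1]$, and set

$$U(x,\mu)=16c\,\psi(x)\max\big\{-1,\min\{1,4\langle\psi,\mu\rangle\}\big\}. \tag{20}$$

This coordination game has a convex potential.

***Proposition 7***

*Let $\delta\ge4\cdot3^q$, and let $0=t_0<\dots<t_K=T$ satisfy $t_{l+1}-t_l\ge1/\delta$. Let $\sigma:[0,T)\to\{-1,1\}$ be constant on each $[t_l,t_{l+1})$. For every initial state, the game (20) has an equilibrium with $\sigma(t)\langle\psi,\mu_t\rangle\ge1/4$ for all $t<T$.*

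Expectations therefore select the path of the population in this game, however impatient the players are. Alternating signs give $\|J\|\ge(K-1)/4$, which can be of order $\delta$, so no bound like (18) holds.

## 4. Application to recreational fishing

The fishing game of [1, Sections 4.2.1 and 4.3] has legal and illegal anglers, with $m_1=0.7$ and $m_2=0.3$. With the parameter values used there, its utilities are

$$U_i(x,\mu)=\sqrt x-\beta_i\,x\,S(\mu),\qquad S(\mu)=\int_\Omega y\,(\mu_1+\mu_2)(\mathrm dy),\qquad\beta_1=2,\quad\beta_2=\tfrac{37}{15}. \tag{21}$$

Assumption 2 holds with $w_i=1/\beta_i$ and $P=\sum_iw_i\langle\sqrt x,\mu_i\rangle-S^2/2$, so Proposition 6 applies. The computations in [1] use $q\le1$ and are not affected by the following result.

***Proposition 8***

*Consider the game (21).*

*(a) Let $\eta=0.01$, $\delta=1$, and $T=240$, as in [1]. If $q\ge1.25$, there is no equilibrium in ordinary controls. If $q\ge1.3$, both types have an atom at their best response in every stationary equilibrium.*

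*(b) Fix $q>1$ and $\delta>0$. There is $C>0$ such that, for all small $\eta$, every stationary equilibrium has the following properties. The fraction of each type that does not play its exact best response lies between $\eta^{1/2}/C$ and $C\eta^{1/2}$. The mean regret is at most $C\eta^{3/2}$.*

For small positive noise, almost all anglers of a type thus choose exactly the same arrival intensity. This contrasts with the diffuse equilibria found for $q>1$ in [5].

## 5. Conclusion

For $q>1$, the infinite branch of the deformed exponential marks the point at which an immediate jump becomes worth its cost $\eta/(q-1)$. Beyond that point, the MFG remains solvable once impulses are admitted, and stationary populations with a unique best response condense. In concave potential games, every large-discount limit point solves the TLD.

Three questions remain open. Uniqueness for the TLD is not proved, which is why the convergence in Proposition 6 is along subsequences. The turnpike property is not addressed. The case $q<1$, in which the cost per jump becomes a subsidy, needs a different analysis.

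## Appendix

Let $H_n$, for $n\ge2$, be defined by (6) with the additional constraint $\int k\,\mathrm dz\le n$. Then $H_n\uparrow H$, and $H_n$ is a $2n$-Lipschitz map of $C(\Omega)$ into itself.

***Proof of Lemma 1***

Let $\rho$ be the uniform probability density on a short interval containing a maximizer of $f$. Take $k=\theta(1+(n-1)\rho)$, with $\theta\le1$ chosen so that $k\in\mathcal K$. As the interval shrinks, $\int\rho^{1/q}\,\mathrm dz\to0$, and hence $\theta\to1$. This choice, the choice $k=1$, and the inequality $g\ge a$ give

$$-\operatorname{osc}f+(n-1)a_-\le H_n\le c+na_-,\qquad a_-=\max\{-a,0\}. \tag{22}$$

Thus $H=+\infty$ if $a<0$. If $a\ge0$ and $N>0$, Hölder's inequality gives

$$1=\int(kg)^{1/q}g^{-1/q}\,\mathrm dz\le\Big(N^{-1}\int kg\,\mathrm dz\Big)^{1/q},$$

with equality only for $k=k^*$. If $a>0$, then $k^*$ is bounded, belongs to $\mathcal K$, and gives equality. If $a=0$, apply this to $g+\epsilon$ and let $\epsilon\downarrow0$. Monotone convergence shows that the infimum is again $N$. If $N=0$, a minimizer satisfies $kg=0$.

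The bounds on $N$ follow from $a\le g\le a+\operatorname{osc}f$. Finally, $H$ is a supremum of continuous functions, and $N$ is continuous where $a>0$. □

***Proof of Proposition 1***

We begin with a comparison principle.

***Lemma 2***

*Let $\Phi_1$ be a sub-solution with datum $u_1$, and let $\Phi_2$ be a super-solution with datum $u_2$. Then*

$$\Phi_1(t)-\Phi_2(t)\le b(t):=e^{-\delta(T-t)}\|(\Phi_1(T)-\Phi_2(T))_+\|+\int_t^T\delta e^{-\delta(s-t)}\|u_1(s)-u_2(s)\|\,\mathrm ds.$$

***Proof of Lemma 2***

The function $\Phi_2+b$ is a super-solution with datum $u_1$. We may therefore assume $u_1=u_2$ and $\Phi_1(T)\le\Phi_2(T)$.

Suppose that $\Phi_1-\Phi_2$ has a positive maximum $\theta$ at $(t_0,x_0)$. Then $t_0<T$. If $a[\Phi_1(t_0)](x_0)=0$, the same maximum is attained at any maximizer of $\Phi_1(t_0)$, because $\operatorname{osc}\Phi_2(t_0)\le c$. Hence we may assume $a[\Phi_1(t_0)](x_0)>0$. At $x_0$, for a.e. $t$ near $t_0$,

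$$\partial_t(\Phi_1-\Phi_2)\ge\delta(\Phi_1-\Phi_2)+H[\Phi_2]-H[\Phi_1].$$

At $(t_0,x_0)$ we have $g[\Phi_1]\ge g[\Phi_2]$, and so $H[\Phi_1]\le H[\Phi_2]$. By Lemma 1(c), the lower limit of the right-hand side as $t\downarrow t_0$ is at least $\delta\theta>0$. This contradicts maximality. □

*Uniqueness and (10).* Uniqueness follows from Lemma 2. For a constant datum $f$, the functions $\widehat f+c/\delta$ and $\widehat f-c/\delta$ are a super-solution and a sub-solution. Indeed, $|H[\widehat f]|\le c$ and $\widehat f\ge f$, with equality where $a[\widehat f]>0$. Lemma 2 with $f=u(t)$ gives (10).

*Existence.* Let $\Phi_n$ solve the following ordinary differential equation in $C(\Omega)$:

$$-\partial_t\Phi_n+\delta(\Phi_n-u)=H_n[\Phi_n],\qquad\Phi_n(T)=0.$$

We have $H_n[f]\le0$ at maximizers of $f$ and $H_n[f]\ge0$ at minimizers. Hence $\|\Phi_n\|\le L$. By (22), the function $\omega(t)=\operatorname{osc}\Phi_n(t)$ satisfies

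$$-\omega'\le2(1+\delta)L-(n-1)(\omega-c)_+\quad\text{a.e.}$$

Therefore $(n-1)(\omega-c)_+\le2(1+\delta)L$. Using (22) again, we see that $H_n[\Phi_n]$ is bounded uniformly in $n$. Thus the $\Phi_n$ are uniformly Lipschitz in time.

Next, $\int k\,\mathrm dz\ge1$ implies $H_n[f](x')-H_n[f](x)\le-(f(x')-f(x))$ whenever $f(x')\ge f(x)$. Gronwall's inequality yields

$$\Phi_n(t,x')-\Phi_n(t,x)\le\int_t^T\delta e^{-(1+\delta)(s-t)}\big(u(s,x')-u(s,x)\big)_+\,\mathrm ds. \tag{23}$$

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz map $\Phi$ with $\|\Phi\|\le L$ and $\operatorname{osc}\Phi\le c$.

Integrate the equation over a time interval at a fixed $x$, and use $H_n\ge H_l$ for $n\ge l$. Letting $n\to\infty$ and then $l\to\infty$ gives $G\ge0$. On a compact time interval where $a[\Phi](x)>0$, the kernels $k^*$ of $\Phi_n$ are bounded uniformly in large $n$. There $H_n[\Phi_n]=H[\Phi_n]\to H[\Phi]$, so $G=0$.

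*Verification.* Let $\Psi$ be Lipschitz in time with $\Psi(T)=0$. By Dynkin's formula, the payoff (3) equals

$$\Psi(t,x)-\mathbb E\int_t^Te^{-\delta(s-t)}\Big\{-\partial_s\Psi+\delta(\Psi-u)-c+\int\varphi_s^q\,g[\Psi]\,\mathrm dz\Big\}(s,X_s)\,\mathrm ds.$$

For $\Psi=\Phi$, the braces are at least $G$. Paths are piecewise constant, so $G(s,X_s)\ge0$ for a.e. $s$, and the payoff is at most $\Phi(t,x)$.

Conversely, separability of $L^1$ provides a countably valued Borel feedback that is $\epsilon$-optimal in $H_n[\Phi_n(s)](x)$. Its total rate is at most $n$, so it defines an ordinary control. With $\Psi=\Phi_n$, its payoff is at least $\Phi_n(t,x)-\epsilon T$ from every starting point. □

***Proof of Proposition 2***

*Step 1: duality.* Fix a datum and a flow. All $\mu_t$ are dominated by $\mu_{0-}+J([0,T]\times\Omega\times\cdot)$. By Fubini's theorem, the inequalities of Definition 1 therefore hold $\mu_t(\mathrm dx)\,\mathrm dt$-a.e. Fubini's theorem and (11) also give the product rule

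$$\mathrm d\langle\Phi,\mu\rangle=\langle\partial_t\Phi,\mu_t\rangle\,\mathrm dt+\int_{\Omega^2}(\Phi(t,z)-\Phi(t,x))\,J(\mathrm dt,\mathrm dx,\mathrm dz).$$

Substituting the definitions of $G$ and $g$, we obtain

$$\mathrm d\langle\Phi,\mu\rangle=\delta\langle\Phi-u,\mu_t\rangle\,\mathrm dt-cm\,\mathrm dt+c\,j(\mathrm dt)-\Gamma(\mathrm dt), \tag{24}$$

where

$$\Gamma(\mathrm dt)=\langle G,\mu_t\rangle\,\mathrm dt+\Big\{\int_{\Omega^2}g\,J(\mathrm dt,\mathrm dx,\mathrm dz)-\langle N,\mu_t\rangle\,\mathrm dt\Big\}.$$

Both terms of $\Gamma$ are non-negative, and $\Gamma=0$ is equivalent to (15). Integrating (24) with and without the discount factor gives

$$\Pi(J;u)=\langle\Phi(0),\mu_{0-}\rangle-\int e^{-\delta t}\,\Gamma(\mathrm dt), \tag{25}$$

$$c\|J\|+\delta\int_0^T\langle\Phi-u,\mu_t\rangle\,\mathrm dt=cmT-\langle\Phi(0),\mu_{0-}\rangle+\|\Gamma\|. \tag{26}$$

The feedbacks in the preceding proof show that the supremum of $\Pi$ is $\langle\Phi(0),\mu_{0-}\rangle$. This proves the characterization (15). By (25) and (26), maximizing sequences eventually have mass at most $M=1+T+L(1+2\delta T)/c$.

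*Step 2: compactness.* Put $\lambda=\mathrm dz\,\mu_t(\mathrm dx)\,\mathrm dt$, and let $\rho$ be the density of the part of $J$ that is absolutely continuous with respect to $\lambda$. Condition (12) says that $\int\rho^{1/q}\,\mathrm dz\ge1$ for $\mu_t(\mathrm dx)\,\mathrm dt$-a.e. $(t,x)$. This is equivalent to

$$\frac1q\int\xi h\,\mathrm dJ+\Big(1-\frac1q\Big)\int\xi h^{-r}\,\mathrm d\lambda\ge\int\xi\,\mathrm d\lambda \tag{27}$$

for all continuous $\xi(t,x)\ge0$ and $h(t,x,z)>0$, because the infimum of the left-hand side over $h$ is $\int\xi\rho^{1/q}\,\mathrm d\lambda$. Young's inequality gives the lower bound for this infimum. For the upper bound, take $h=\rho^{-1/(1+r)}$, with $h=0$ on a $\lambda$-null set carrying the singular part of $J$. Truncate it to $[\epsilon,1/\epsilon]$ and approximate it by continuous functions in $L^1(J+\lambda)$.

If flows $J^n$ converge weakly to a measure $J$, then $\mu^n_t\to\mu_t$ at $t=T$ and whenever $j(\{t\})=0$. By right-continuity, (11) passes to the limit. The inequalities (27) are affine in $J$ and also pass to the limit. Hence the flows of mass at most $M$ form a compact convex set. The payoff is affine and continuous on it, so its maximum is attained.

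*Step 3: fixed point.* By Assumption 1 and dominated convergence, the payoff is jointly continuous in the player's flow and the population's flows. Thus the best-response correspondence has a closed graph and non-empty convex values. Such a correspondence from a compact convex subset of a locally convex Hausdorff space to itself has a fixed point [20]. □

***Proof of Proposition 3***

(a) By (23), $\operatorname{osc}\Phi_i\le c(1-e^{-(1+\delta)T})$. Hence $a$ and $g$ are bounded away from zero. Lemma 1, (8), and (15) give $G_i=0$, $R_i=0$, and $k=k_i^*$. A linear forward equation with bounded rates has a unique solution, so the feedback $k_i^*$ induces $J_i$.

(b) Omit the index $i$, and suppose that $J$ is regular. Let $J^{\rm in}$ and $J^{\rm out}$ be its marginals in $(t,z)$ and $(t,x)$.

We first show that $J^{\rm in}\ll\mu_t\,\mathrm dt$. Put $\nu=\mu_{0-}+\mathrm dx$. The two marginals have densities $\iota$ and $o$ with respect to $\mathrm dt\otimes\nu$. The measure $\mu_t$ has a $\nu$-density $p(t,x)$ that is absolutely continuous in $t$, with $\partial_tp=\iota-o$. Almost everywhere on $\{p=0\}$, we have $\partial_tp=0$, and regularity gives $o=0$. Hence $\iota=0$ there, as claimed.

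Let $Z$ be the set of times at which $\mu_t(N>0)=0$. The set $E=\{(t,z):t\in Z,\ N(t,z)>0\}$ is null for $\mu_t\,\mathrm dt$, so $J^{\rm in}(E)=0$. By Lemma 1(b), exploration at times in $Z$ leads to maximizers of $\Phi(t)$, where $N\ge c$. Thus $J^{\rm in}(E)\ge m|Z|$, and $|Z|=0$.

Since $k^*(x,\cdot)>0$ whenever $N(x)>0$, we obtain $\mathrm dt\,\mathrm dz\ll J^{\rm in}\ll\mu_t\,\mathrm dt$. By (15), $G=0$ Lebesgue-a.e. We can therefore choose $x$ near $x_0$ such that $G(\cdot,x)=0$ a.e. and the hypothesis holds for $x,x_1$ with a constant $D'$ satisfying (16). As $G(\cdot,x_1)\ge0$ and $|H|\le c$, the function $y=\Phi(\cdot,x_1)-\Phi(\cdot,x)$ satisfies

$$-y'+\delta y\ge\delta D'-2c,\qquad y(T)=0.$$

Then $y(0)>c$, which contradicts $\operatorname{osc}\Phi\le c$. □

***Proof of Proposition 4***

For a constant datum $u$, the solution of (8) has the form $\Psi(T-t)$. Lemma 2 gives $\|\Psi(\tau)-\Psi(\tau')\|\le Le^{-\delta\tau}$ for $\tau'\ge\tau$. Hence $\Psi(\tau)$ converges exponentially to some $\Phi_u$.

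Integrate the inequalities of Definition 1 over unit time intervals and let $\tau\to\infty$. Lemma 1(c) and Fatou's lemma show that $\Phi_u$ is a stationary solution. Lemma 2 and (10), with $T\to\infty$, give its uniqueness and the bounds $\|\Phi_u-\Phi_{u'}\|\le\|u-u'\|$ and $\|\Phi_u-\widehat u\|\le c/\delta$.

A stationary flow has equal marginals, so $\int g\,\mathrm dJ=c\|J\|$. Therefore

$$\delta\langle\Phi_u-u,\mu\rangle-cm+c\|J\|=\langle G,\mu\rangle+\Big\{\int g\,\mathrm dJ-\langle N,\mu\rangle\Big\}\ge0, \tag{28}$$

and equality is equivalent to (15). Since $\delta(\Phi_u-u)\ge H\ge-c$, equality implies $\|J\|\le2m$.

The stationary flows of mass at most $2m$ form a compact convex set, by the time-independent form of (27). Those giving equality in (28) form a convex subset, and this subset has a closed graph as a function of $u$.

The subset is also non-empty. Average a maximizing flow and its states over $[0,T]$. The averages satisfy the time-independent form of (27), and the two marginals differ by $O(1/T)$. By (26), the left-hand side of (28) is $O(1/T)$ for these averages. Any limit point as $T\to\infty$ lies in the subset. The fixed point theorem [20] completes the proof. □

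***Proof of Proposition 5***

Omit the index $i$. Put $\gamma=\max\Phi-\Phi\in[0,c]$ and

$$\mathcal N(s)=\Big(\int_\Omega(s+\gamma)^{-r}\,\mathrm dz\Big)^{-1/r},\qquad F(s)=s+\frac{\mathcal N(c)-\mathcal N(c-s)}{\delta},\qquad v=F(c).$$

The function $\mathcal N$ is continuous on $[0,c]$. Since $\mathcal N(s)=\inf_{k\in\mathcal K}\int k(s+\gamma)\,\mathrm dz$, the difference $\mathcal N(s)-s$ is non-decreasing. Also $\mathcal N(0)\ge0$ and $\mathcal N(c)<2c$. Thus $F$ is strictly increasing, $F(0)=0$, and (17) holds.

Let $z$ maximize $\Phi$. Then $G(z)=0$. Since $N(x)=\mathcal N(c-\gamma(x))$, subtraction gives

$$G(x)=\delta\{u(z)-u(x)-F(\gamma(x))\}.$$

As $G\ge0$, we must have $z=x^*$. As $G=0$ where $\gamma<c$, it follows that

$$F(\gamma)=\min\{u(x^*)-u,\ v\},\qquad G=\delta\,(u(x^*)-u-v)_+. \tag{29}$$

The set $\arg\max\Phi=\{x^*\}$ is Lebesgue-null. By Lemma 1(b), we have $N(x)>0$ and $k_x=k^*(x,\cdot)>0$ for $\mu$-a.e. $x$. The measure $R$ is carried by $\{\gamma=c\}\times\{x^*\}$.

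(a) Here $\gamma<c$ everywhere, so $R=0$ and $k^*$ is positive and continuous. Equality of the marginals shows that $\mu$ has the density

$$z\mapsto\frac{\int k^*(x,z)\,\mu(\mathrm dx)}{\int k^*(z,y)\,\mathrm dy}.$$

(b) By (15) and (29), $\mu(A)=0$. A Lebesgue-null set that does not contain $x^*$ has no arrivals, and therefore no departures. Since $\int k_x\,\mathrm dz\ge1$, it is $\mu$-null. This gives the decomposition of $\mu$.

The set $A$ has a positive mass of arrivals. As $\mu(A)=0$, its departures belong to $R$, so $R\ne0$. Thus $x^*$ has a positive mass of arrivals. Departures from $x^*$ occur only through exploration, which forces $m^*>0$.

(c) Let $B=\Omega\setminus(A\cup\{x^*\})$, so that $|B|=\varepsilon$ and $\mu(B)=m-m^*$. Split it into $B_1=B\cap\{\gamma\le c/2\}$ and $B_2=B\setminus B_1$. We use

$$g(x,z)=a(x)+\gamma(z),\qquad a\le N\le a+c,\qquad J(E\times E^{\mathsf c})=J(E^{\mathsf c}\times E)$$

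for Borel sets $E$.

For the upper bound, we may assume $2^r\varepsilon\le1/2$. If $z\in B_2$, then $N/g\le2$. Hence $\int_{B_2^{\mathsf c}}(k^*)^{1/q}\,\mathrm dz\ge1/2$, and Jensen's inequality gives $\int_{B_2^{\mathsf c}}k^*\,\mathrm dz\ge2^{-q}$. Balance on $B_2$ yields

$$2^{-q}\mu(B_2)\le2^{1+r}\varepsilon m.$$

Jumps from $B^{\mathsf c}$ to $B$ start at $x^*$, where $1/2\le N/g\le2$. Jumps from $B_1$ to $A$ have $N/g\ge1/3$. Balance on $B$ yields

$$3^{-1-r}(1-\varepsilon)\mu(B_1)\le2^{1+r}\varepsilon m.$$

These two inequalities prove the upper bound.

For the lower bound, the set $B\cap\{\gamma=c\}=\{u=u(x^*)-v\}$ is Lebesgue-null, so it has no departures. Hence $R(B\times\Omega)=0$. Also $k^*\le1$ for destinations in $A$. Balance on $B$ gives $\mu(B)\ge2^{-1-r}\varepsilon m^*$, and thus $\mu(B)\ge2^{-2-r}\varepsilon m$.

*Optimality of the constants.* Choose any continuous $\gamma:\Omega\to[0,c]$ with exactly one zero, and any continuous $e\ge0$ that vanishes on $\{\gamma<c\}$. Then $\Phi=(c-\mathcal N(c))/\delta-\gamma$ is the stationary solution for $u=-F(\gamma)-e$.

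First, let $\gamma$ be small outside a short interval and equal to $c$ on a subinterval of it. Let $e\not\equiv0$ be small. Then case (b) holds and $\mathcal N(c)$ is close to $c$, so $\operatorname{osc}u$ is close to $c(1+1/\delta)$.

Second, let $\gamma_0=c$ outside a short interval, with $\int\gamma_0^{-r}\,\mathrm dz=\infty$. Take $\gamma=\theta\gamma_0$ with $\theta<1$, and $e=0$. Then case (a) holds and $\operatorname{osc}u=F(\theta c)$. As $\theta\uparrow1$, we have $\mathcal N(c-\theta c)\to0$, while the limit of $\mathcal N(c)$ is close to $2c$. Hence $\operatorname{osc}u$ is close to $c(1+2/\delta)$. □

***Proof of Proposition 6***

The potential $P$ is continuous by Assumption 1. Normalize it so that $\min P=0$, and write $\bar P=\max P$. Concavity gives

$$P(\nu)-P(\mu)\le\sum_iw_i\langle U_i(\cdot,\mu),\nu_i-\mu_i\rangle. \tag{30}$$

In this proof, $j=\sum_iw_ij_i$. We allow $t=0-$, with $(0-,T]=[0,T]$.

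*Step 1: comparison with a frozen population.* For an equilibrium, set

$$W(t)=\int_{(t,T]}e^{-\delta(s-t)}\{\delta P(\mu_s)\,\mathrm ds-c\,j(\mathrm ds)\}.$$

Since $G_i\ge0$ and $H\ge-c$, we have $\Phi_i(t)\ge\int_t^T\delta e^{-\delta(s-t)}u_i(s)\,\mathrm ds-c/\delta$. By (1), for every $\nu\in\mathcal P$,

$$\langle\Phi_i(t),\mu_{i,t}\rangle\ge\int_t^T\delta e^{-\delta(s-t)}\langle u_i(s),\nu_i\rangle\,\mathrm ds-\frac{cm_i}\delta-c\,d(\nu_i,\mu_{i,t}).$$

On the other hand, (24) with $\Gamma=0$ gives

$$\langle\Phi_i(t),\mu_{i,t}\rangle\le\int_{(t,T]}e^{-\delta(s-t)}\{\delta\langle u_i(s),\mu_{i,s}\rangle\,\mathrm ds-c\,j_i(\mathrm ds)\}+\frac{cm_i}\delta.$$

Combine these inequalities, sum with the weights $w_i$, and use (30) at $\mu_s$. The result is

$$W(t)\ge(1-e^{-\delta(T-t)})P(\nu)-c\,d_w(\nu,\mu_t)-2c\bar m/\delta. \tag{31}$$

*Step 2: number of jumps.* We have $\mathrm dW=\delta(W-P(\mu_t))\,\mathrm dt+c\,j(\mathrm dt)$. Applying (31) at each time, with $\nu$ equal to the current state, gives

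$$c\,j((s,t])\le W(t)-W(s)+\bar Pe^{-\delta(T-t)}+2c\bar m(t-s). \tag{32}$$

Take $s=0-$ and $t=T$. Since $W(T)=0$ and $W(0-)\ge-2c\bar m/\delta$, we obtain (18).

*Step 3: convergence.* By (18) and Step 2 of the proof of Proposition 2, a subsequence $J_i^\delta$ converges weakly to flows $J_i$. From now on, symbols without the superscript $\delta$ refer to the limit.

Call $t\in(0,T)$ *good* if $j(\{t\})=0$. If $t$ is good and $t_\delta\to t$, then $\mu^\delta_{t_\delta}\to\mu_t$, and hence $u_i^\delta(t_\delta)\to u_i(t)$. Substitute $s=t_\delta+\tau/\delta$ in (10) and in the definition of $W^\delta$. Dominated convergence gives

$$\Phi_i^\delta(t_\delta)\to V_i(t):=\widehat{u_i(t)},\qquad\limsup W^\delta(t)\le P(\mu_t). \tag{33}$$

*Step 4: condition (i).* By (26),

$$\int_0^T\langle\Phi_i^\delta-u_i^\delta,\mu^\delta_{i,t}\rangle\,\mathrm dt\le(L+cT)/\delta.$$

Hence $\int_0^T\langle V_i-u_i,\mu_{i,t}\rangle\,\mathrm dt\le0$. The integrand is non-negative and right-continuous, so it vanishes on $[0,T)$. This is condition (i).

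By continuity, condition (i) also holds for the state $\mu_{t-}$ when $0<t<T$. In (30) at $\mu_{t-}$, we may therefore replace each utility by its truncation. Then (1) yields

$$P(\nu)-c\,d_w(\nu,\mu_{t-})\le P(\mu_{t-}),\qquad\nu\in\mathcal P,\quad0<t<T. \tag{34}$$

*Step 5: condition (ii) at good times.* We use the following form of Fatou's lemma. If $\lambda_n\to\lambda$ weakly on a compact metric space and $f_n\ge0$ are Borel, then

$$\liminf_n\int f_n\,\mathrm d\lambda_n\ge\int\liminf_{n\to\infty,\,y'\to y}f_n(y')\,\lambda(\mathrm dy).$$

It follows by applying the portmanteau theorem to the lower semicontinuous envelopes of $\inf_{n\ge l}f_n$ and letting $l\to\infty$.

Apply it to $g[\Phi_i^\delta]$ and, at each good time, to $2c-N[\Phi_i^\delta]$. Since $J_i^\delta$ follows $\Phi_i^\delta$, Lemma 1(c) and (33) give

$$\int_{\{t\text{ good}\}}g[V_i]\,\mathrm dJ_i\le\limsup\int_0^T\langle N[\Phi_i^\delta],\mu^\delta_{i,t}\rangle\,\mathrm dt\le\int_0^T\langle N[V_i],\mu_{i,t}\rangle\,\mathrm dt.$$

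Discard any mass of $J_i$ at time $T$. In view of (14), condition (ii) will follow if $g[V_i]$ has zero integral at each of the countably many remaining times.

*Step 6: instantaneous jumps.* Fix $t_0\in[0,T)$. We claim that

$$P(\mu_{t_0})-c\,j(\{t_0\})\ge P(\nu)-c\,d_w(\nu,\mu_{t_0-})\quad\text{for all }\nu\in\mathcal P. \tag{35}$$

If $t_0=0$, use (32) with $s=0-$ and a good time $t$. Bound $W^\delta(0-)$ by (31) and $W^\delta(t)$ by (33). Letting $\delta\to\infty$ and then $t\downarrow0$ gives (35).

If $t_0>0$, use good times $s<t_0<t$, and bound $W^\delta(s)$ by (31) with $\nu=\mu_s^\delta$. In the limit, $c\,j(\{t_0\})\le P(\mu_{t_0})-P(\mu_{t_0-})$. Together with (34), this gives (35).

Since $j_i(\{t_0\})\ge d(\mu_{i,t_0},\mu_{i,t_0-})$, inequality (35) implies (19). Taking $\nu=\mu_{t_0}$ shows that these lower bounds on $j_i(\{t_0\})$ are equalities. Thus the origin and destination marginals $\pi^{\rm out}$ and $\pi^{\rm in}$ of $\pi=J_i(\{t_0\}\times\cdot)$ are mutually singular. In particular, $\pi^{\rm in}\le\mu_{i,t_0}$.

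Write $u=u_i(t_0)$. Let $\zeta(x)=x$ if $u(x)>\max u-c$, and let $\zeta(x)$ be a fixed maximizer of $u$ otherwise. Then $u(\zeta(x))-c\mathbf 1_{\zeta(x)\ne x}=\widehat u(x)$. For $0<\theta<1$, replace the $i$th component of $\mu_{t_0}$ by

$$\nu_i=\mu_{i,t_0}-\theta\pi^{\rm in}+\theta\,\zeta_\#\pi^{\rm out}\ge0.$$

This measure satisfies $d(\nu_i,\mu_{i,t_0-})\le(1-\theta)\|\pi\|+\theta\,\pi(\zeta(x)\ne x)$. Insert it in (35), divide by $\theta$, and let $\theta\downarrow0$. We obtain

$$\int\big(c+\widehat u(x)-u(z)\big)\,\mathrm d\pi\le0.$$

Since $u\le\widehat u$ and $g[\widehat u]\ge0$, it follows that $\int g[\widehat u]\,\mathrm d\pi=0$. □

***Proof of Proposition 7***

Let $\Phi$ be the value function and $J$ a maximizing flow for the datum $u(t)=16c\,\sigma(t)\psi$. It suffices to prove $\sigma(t)\langle\psi,\mu_t\rangle\ge1/4$, because then $u(t)=U(\cdot,\mu_t)$.

An ordinary control can be used from any starting point $x$, and its payoff is affine in $\psi(x)$. By Proposition 1, $\Phi(t,x)$ is a convex function of $\psi(x)$. It is therefore maximal on $[0,1/3]$ or on $[2/3,1]$, and so $N\le3^{1/r}a$. Hence $k^*\le3^q$ where $a>0$. Where $a=0$, Lemma 1(b) shows that exploration is carried by $\{g=0\}$. Thus the restriction of $J$ to $\{g>0\}$ has time marginal at most $3^q\,\mathrm dt$.

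Fix an interval $[t_l,t_{l+1})$. By symmetry, assume $\sigma=1$ on it. For $y=\Phi(\cdot,z)-\Phi(\cdot,x)$, the bound $|H|\le c$ gives, for a.e. $t$ in the interval,

$$\big|G(x)-G(z)-y'+\delta y-16c\delta(\psi(z)-\psi(x))\big|\le2c. \tag{36}$$

Suppose that $g(t,x,z)=0$ and $\psi(z)<\psi(x)$. Then $y(t)=c$, and $G(z)=0\le G(x)$ a.e. just after $t$. There (36) gives $y'\ge\delta y-2c>0$, which contradicts $y\le c$. So jumps with $g=0$ do not decrease $\psi$, and

$$\langle\psi,\mu_t\rangle\ge\langle\psi,\mu_s\rangle-2\cdot3^q(t-s),\qquad t_l\le s\le t<t_{l+1}. \tag{37}$$

Next, let $\psi(x)\le1/2$ and $y_x=\Phi(\cdot,1)-\Phi(\cdot,x)$. Since $\delta\ge2$, inequality (36) gives

$$G(x)\ge y_x'+6c\delta. \tag{38}$$

In particular, $y_x'\le-6c\delta$ a.e. where $a(x)>0$.

For $x=0$, we have $a(0)=c-(y_0)_+$. Once $y_0<c$, it therefore decreases at rate at least $6c\delta$ until $t_{l+1}$. As $y_0\ge-c$, we must have $y_0=c$ on $[t_l,t_{l+1}-1/(3\delta)]$.

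On that interval, the action $1$ maximizes $\Phi$, so $a(x)=c-y_x$ and $y_x\ge0$. The same argument gives $y_x=c$ on $[t_l,t_{l+1}-1/(2\delta)]$. By (38), $G(x)>0$ a.e. there. Then (15) and right-continuity give $\langle\psi,\mu_t\rangle\ge1/2$ for $t_l\le t<t_{l+1}-1/(2\delta)$. On the rest of the interval, (37) gives $\langle\psi,\mu_t\rangle\ge1/2-3^q/\delta\ge1/4$. □

***Proof of Proposition 8***

Since $S\le1$, the choice $x_1=(2\beta_i)^{-2}$ gives

$$U_i(x_1,\mu)-U_i(0,\mu)\ge D_i=\frac1{4\beta_i},\qquad D_1=\frac18,\quad D_2=\frac{15}{148}>0.1.$$

Each $u=U_i(\cdot,\mu)$ satisfies $u''\le-1/4$ on $(0,1]$. Hence it has a unique maximizer $x_i^*$ and finite level sets, and $u(x_i^*)-u(x)\ge(x-x_i^*)^2/8$.

(a) If $q\ge1.25$, then $c\le0.04$, and (16) holds with $D=D_1$. If $q\ge1.3$, then $c(1+2/\delta)\le0.1<D_i$ for both types. Apply Propositions 3 and 5.

(b) For small $\eta$, Proposition 5(b) applies to both types, with $v$ of order $\eta$ and $\varepsilon\le2\sqrt{8v}$. Proposition 5(c) gives the upper bound on the fraction. Regret is at most $v$ on the support of $\mu_i$, which gives the bound on the mean regret.

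For the lower bound, note that $x_i^*=\min\{1,(2\beta_iS)^{-2}\}$. If $S\le1/4$, then $x_1^*=1$, and so $S\ge0.7-O(\eta^{1/2})$. This is a contradiction for small $\eta$. Therefore $x_i^*\in[(2\beta_2)^{-2},1)$ and $u'(x_i^*)=0$. Since $u''$ is uniformly bounded on $[x_i^*/2,x_i^*]$, the measure $\varepsilon$ is at least a constant times $\sqrt v$. Proposition 5(c) completes the proof. □
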